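\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsthm}
\usepackage[centertags]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\mathrm{dist}}
\renewcommand{\baselinestretch}{1.3}

\begin{document}
\begin{center}
{\bf\large Nonlinear Vector Autoregressive Models With Large Measurement Errors:\\
The Sample Size Required for Testing Granger Causality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies a nonparametric vector autoregression observed in Gaussian noise of
arbitrary size $\sigma$. Gaussian deconvolution normally allows only logarithmic rates. We show
that the dynamics remove this barrier when the model has no unit roots and its innovations are
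discrete or absent. This covers stable models driven by discrete shocks and uniformly hyperbolic
chaotic systems. The joint law of two consecutive latent states, and with it Granger's measure
of causality, can then be estimated at the polynomial rate $n^{-c/\log\sigma}$, although the
regression function has only two derivatives. The estimator projects noise-corrected moments of
bounded degree, taken over windows of logarithmic length, onto a convex set. The noise level may
be unknown. A lower bound shows that the sample size required to detect a causal effect of size
$\varepsilon$ is $\sigma^{\Theta(\log(1/\varepsilon))}$. With continuous innovations it can be
as large as $\sigma^{c\varepsilon^{-1/4}}$, so some restriction on the innovations is necessary.
\end{abstract}

\section{\protect\centering INTRODUCTION}

Directed interactions among genes, brain regions or populations are often inferred by asking
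whether the past of one series improves the prediction of another \citep{granger}. Such series
are recorded with error, and the error alone can create or hide an improvement
\citep{newbold,nalatore,anderson}. \citet{patriota} treated the linear vector autoregression
(VAR) with Gaussian errors of known covariance. They subtracted that covariance from the sample
second moments and obtained a Wald test for the latent series. Their simulations indicated that
the required sample size grows with the error, and they left large errors for later study.

The systems behind these data are usually nonlinear, and several popular measures of causality
were designed with nonlinear and chaotic dynamics in mind \citep{schreiber,sugihara}. It is
therefore natural to ask how long a noisy series must be before a causal effect of unknown form
can be detected.

Let $(z_t)$ be a stationary latent process with values in $[0,1]^p$ and law $P$, satisfying
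\begin{equation}\label{var}
z_t=F(z_{t-1})+q_t ,
\end{equation}
where $F$ is an unknown function and $q_t$ is the innovation. We observe
\begin{equation}\label{err}
Z_t=z_t+e_t,\qquad t=1,\ldots,n,
\end{equation}
where the $e_t$ are independent $\mathcal N(0,\Sigma_e)$ vectors, independent of $(z_t)$. We
assume $\|\Sigma_e\|\le\sigma^2$ for a known bound $\sigma\ge2$. The noise may thus be far larger
than the whole range of the signal.

Write $\|f\|_{C^2}$ for the largest supremum norm among the partial derivatives of order $0$, $1$
and $2$ of the components of $f$. Fix $A\ge1$. Let $\mathcal H$ be the set of functions
$h:\R^p\to\R$ with $\|h\|_{C^2}\le A$, and let $\mathcal H_j$ consist of those that do not involve
coordinate $j$. Following Granger, we measure the causality from series $j$ to series $i\ne j$ by
the reduction in prediction error,
\begin{equation}\label{G}
G(P)=\inf_{h\in\mathcal H_j}\E\{z_{i,1}-h(z_0)\}^2-\inf_{h\in\mathcal H}\E\{z_{i,1}-h(z_0)\}^2 .
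\end{equation}
If $\E(q_1\mid z_0)=0$ and $F_i\in\mathcal H$, then
$G(P)=\inf_{h\in\mathcal H_j}\E\{F_i(z_0)-h(z_0)\}^2$. In that case $G(P)=0$ whenever $F_i$ does
not involve coordinate $j$.

The theory of errors in variables suggests that $G(P)$ is out of practical reach. Under Gaussian
errors, functions with finitely many derivatives can be estimated only at powers of $1/\log n$
\citep{carroll,fan}. We prove that this conclusion fails for a large nonparametric class of time
series. In that class, coarse information about $L$ neighbouring states determines the present
state to exponential accuracy in $L$. Removing the noise from one state at a coarse scale costs a
fixed power of $\sigma$. Accuracy $\varepsilon$ should then cost a factor $\sigma^{CL}$ with
$L\asymp\log(1/\varepsilon)$, which is polynomial in $1/\varepsilon$. The difficulty is that even
coarse information about an individual state is hidden by the noise, and that $F$ is unknown.

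Section 2 defines the estimators and gives their rates. Section 3 determines the required sample
size, up to a constant factor in its logarithm. Section 4 applies the results to stable and to
chaotic models, and Section 5 concludes. All proofs are in the Appendix.

\section{\protect\centering NONLINEAR VAR WITH MEASUREMENT ERRORS}

The linear theory has been extended to high dimensions \citep{lyu}, and there is a developed
theory of nonlinear causality tests for directly observed series \citep[e.g.,][]{tian}. For noisy
nonlinear autoregressions, \citet{lacour} and \citet{comte} estimate the transition by
deconvolving consecutive pairs. Their rates are logarithmic under Gaussian errors and finite
smoothness. Logarithmic rates also appear when the noise law is unknown \citep{gassiat22}, and
when independent points are drawn from a manifold \citep{genovese}. Discreteness of the input is
known to help in linear systems \citep{gassiat98}.

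For hyperbolic deterministic systems, \citet{lalley} and \citet{lalleynobel} showed that the
trajectory can be recovered under small bounded noise, but not under Gaussian noise.
\citet{mcgoff} proved consistency of maximum likelihood for such systems. To our knowledge, no
polynomial rate has been proved for a nonparametric class of finite smoothness in either the
stochastic or the deterministic setting.

Let $\cP(A,\tau)$, for $\tau\ge0$, be the class of laws of processes (\ref{var}) that satisfy the
following conditions.
\begin{itemize}
\item[(C1)] \emph{Smoothness.} $F:\R^p\to\R^p$ satisfies $\|F\|_{C^2}\le A$.
\item[(C2)] \emph{No unit roots.} There are symmetric matrices $Q(x)$, $x\in\R^p$, with operator
norm and Lipschitz constant at most $A$, such that almost surely
\[
DF(z_0)^\top Q(z_1)\,DF(z_0)-Q(z_0)\succeq I_p .
\]
\item[(C3)] \emph{Nearly discrete innovations.} There is a set $\cV\subset\R^p$, whose points are
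at least $1/A$ apart, with $\E\,\dist(q_t,\cV)^2\le\tau^2$.
\item[(C4)] \emph{Mixing.} For all $m,n\ge1$ and every function $h$ on $([0,1]^p)^m$ with supremum
norm and Lipschitz constant at most one,
$\mathrm{Var}\{\sum_{t=1}^n h(z_{t+1},\ldots,z_{t+m})\}\le A^m n$.
\end{itemize}
None of $F$, $Q$, $\cV$ and the innovation law is known. The innovations need not be independent,
and $\cV=\{0\}$ with $\tau=0$ gives a deterministic system. The matrix $Q$ may be indefinite. For
$F(x)=Bx$, a constant $Q$ satisfying the inequality in (C2) exists exactly when $B$ has no
eigenvalue on the unit circle, so (C2) weakens the usual stability condition. Its use for
nonlinear systems goes back to \citet{lewowicz}. Throughout, $c$ and $C$ denote positive constants
that depend only on $A$ and $p$.

We measure the error in the law of two consecutive states by
\[
d(P,P')=\sup\big\{|\E_Pf(z_0,z_1)-\E_{P'}f(z_0,z_1)|:\ \|f\|_{C^2}\le1\big\}.
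\]
The losses in (\ref{G}) have bounded derivatives of order two on the cube. Hence, for processes in
$[0,1]^p$,
\begin{equation}\label{Gd}
|G(P)-G(P')|\le C\,d(P,P').
\end{equation}

Fix integers $k$ and $L$. Let $\mathcal M$ be the set of exponents
$\alpha=(\alpha_{-L},\ldots,\alpha_L)$ with each $\alpha_s\in\{0,\ldots,2k\}^p$, and put
$m_\alpha(P)=\E_P\prod_s z_s^{\alpha_s}$. For $\beta\in\mathbb N^p$ define the Hermite polynomial
$H_\beta(x)=\E(x+\sqrt{-1}\,e_1)^\beta$. It satisfies $\E H_\beta(x+e_1)=x^\beta$. The corrected
moments
\[
\widehat m_\alpha=\frac1{n-2L}\sum_{t=L+1}^{n-L}\ \prod_{s=-L}^{L}H_{\alpha_s}(Z_{t+s})
\]
are therefore unbiased for $m_\alpha(P)$. Those of total degree two are the uncentred moments
corrected by $\Sigma_e$, as in \citet{patriota}. Define $\widehat P$ as a measurable minimizer of
\begin{equation}\label{est}
\max_{\alpha\in\mathcal M}|\widehat m_\alpha-m_\alpha(P')|
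\end{equation}
over \emph{all} stationary laws $P'$ of processes in $[0,1]^p$. These laws form a weakly compact
convex set, so a minimizer exists. Projecting Hermite moments onto a moment space is the device
that \citet{wuyang} used for finite mixtures.

\begin{theorem}\label{T1}
Suppose that $\Sigma_e$ is known. There are an integer $k$ and constants $c_1,c,C>0$, depending
only on $A$ and $p$, such that with $L=\max\{1,\lfloor c_1\log n/\log\sigma\rfloor\}$,
\begin{equation}\label{rate}
\sup_{P\in\cP(A,\tau)}\E\big\{d(\widehat P,P)+|G(\widehat P)-G(P)|\big\}
\le C\big(\tau+n^{-c/\log\sigma}\big)
\end{equation}
for all $n\ge4$, $\sigma\ge2$ and $\tau\ge0$.
\end{theorem}

The proof is in Appendix \ref{A1}. For $\tau=0$ the rate is polynomial at every noise level. For
$\tau>0$, the accuracy that can be reached at a polynomial rate is governed by $\tau$, however
large $\sigma$ is.

The degree $k$ stays fixed as $n$ grows, and only the window becomes longer. The proof rests on an
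approximation theorem, Proposition \ref{P2}. Polynomials of degree $k$ in a single state
approximate a $C^2$ function only to order $k^{-2}$. Along trajectories, polynomials of fixed
degree in each of $2L+1$ states approximate it to an accuracy that is exponential in $L$. This
resembles in spirit the robust polynomials of \citet{sherstov} for Boolean inputs, although the
construction is different.

In the linear model, innovation variance and error variance are confounded when the coefficients
vanish, which is why \citet{patriota} take $\Sigma_e$ as known. Here the error level can be
learned. Suppose that $\Sigma_e=vI_p$, with $v\in[0,\sigma^2]$ unknown. Consider a pair $(P',v')$,
with $P'$ as in (\ref{est}) and $v'\in[0,\sigma^2]$. Call it \emph{feasible} if the moments
$\alpha\in\mathcal M$ that it implies for the observed series are all within $n^{-1/4}$ of the
uncorrected sample moments. Let $(\widetilde P,\widetilde v)$ be a feasible pair with the largest
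$v'$, and choose it arbitrarily if there is none. This adapts an idea of \citet{lindsay}.

\begin{theorem}\label{T2}
Suppose that $\Sigma_e=vI_p$ with $v$ unknown. For suitable $k,c_1,c,C$, the bound (\ref{rate})
holds for $\widetilde P$ in place of $\widehat P$, uniformly in $v\in[0,\sigma^2]$.
\end{theorem}

The proof is in Appendix \ref{A2}. By Markov's inequality, either theorem gives a test of
$H_0:G(P)=0$ of level $\alpha_0$ in finite samples. It rejects when the estimate of $G$ exceeds
the right side of (\ref{rate}) divided by $\alpha_0$.

\section{\protect\centering SAMPLE SIZE RESULTS}

Take $\Sigma_e=\sigma^2I_p$ and consider, within $\cP(A,\tau)$, the hypotheses
\[
H_0:G(P)=0\qquad\mbox{\emph{versus}}\qquad H_1:G(P)\ge\varepsilon .
\]
Let $n^*(\varepsilon,\sigma,\tau)$ be the smallest $n$ for which some test has worst-case error
probabilities of the two kinds that sum to at most $1/4$. In other problems with large Gaussian
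noise, the sample size is a power of $\sigma$ set by the order of the moments that are needed
\citep{abbe,bandeira}. The next theorem identifies that power for Granger causality.

\begin{theorem}\label{T3}
Let $p\ge3$ and let $A$ be sufficiently large. There are $c,C,\varepsilon_0>0$ such that the
following holds for all $0<\varepsilon\le\varepsilon_0$, $\sigma\ge2$ and $0\le\tau\le1$.
\begin{itemize}
\item[(a)] If $\tau\le c\varepsilon$, then
\[
\sigma^{\,c\log(1/\varepsilon)}\ \le\ n^*(\varepsilon,\sigma,\tau)\ \le\
\sigma^{\,C\log(1/\varepsilon)} .
\]
The upper bound is attained by a test that uses only an upper bound on the error level.
\item[(b)] For every $\tau$,
\[
n^*(\varepsilon,\sigma,\tau)\ge\sigma^{\,c\{\log(1/\varepsilon)+\tau\varepsilon^{-1/4}\}} .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{A3}. Part (a) shows that the factor $1/\log\sigma$ in the exponent of
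(\ref{rate}) cannot be improved. Part (b) shows that (C3) cannot be dropped. For any fixed $\tau>0$,
no test detects all effects of size $c(\tau\log\sigma/\log n)^4$ when $n$ is large, and the
logarithmic barrier returns. Both lower bounds already hold for stable models with independent
innovations. Under their null hypothesis, series $j$ is independent of all the others.

\section{\protect\centering APPLICATION}

We describe two families of models that belong to $\cP(A,0)$ for suitable $A$. The function $F$
matters only near the cube and can be cut off outside it.

\emph{Stable models with discrete shocks.} Let the $q_t$ be independent and identically
distributed on a finite set $\cV$, and suppose that $F+v$ maps the cube into itself for every
$v\in\cV$. Assume (C1), and that $\|DF\|\le\gamma<1$ on the cube. Then (C2) holds with
$Q=-I_p/(1-\gamma^2)$. Changing one innovation changes the state $u$ steps later by at most
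$\sqrt p\,\gamma^u$. The Efron--Stein inequality then bounds the variance in (C4) by a constant
multiple of $m^2(n+m)$. The same verification of (C2) and (C4) works for any independent and
identically distributed innovations that keep the process in the cube. Apart from smoothness and
contraction, $F$ is unrestricted, and the shocks may be comparable with the range of the process.

\emph{Chaotic systems.} Let $q_t=0$, and let $F$ be a $C^2$ diffeomorphism near a topologically
mixing hyperbolic basic set, such as an Axiom A attractor. Let $z_0$ have the equilibrium law of a
H\"older potential. The physical measure of an attractor is one such law. Split each tangent vector
as $w=w^u+w^s$. For large $M$, the quadratic form
\[
\sum_{m=0}^{M-1}\big(|DF^mw^u|^2-|DF^mw^s|^2\big)
\]
increases by at least a fixed multiple of $|w|^2$ in one step. After smoothing and rescaling, it
gives (C2). Correlations of Lipschitz functions decay exponentially \citep{bowen}. The Lipschitz
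constant of $h(x,F(x),\ldots,F^{m-1}(x))$ is at most exponential in $m$, which gives (C4). This is
the setting in which \citet{lalley} showed that the trajectory cannot be recovered from Gaussian
observations. By Theorem \ref{T1}, the law of its transitions can be recovered at a polynomial
rate.

\section{\protect\centering CONCLUSION}

For nonlinear autoregressions without unit roots and with discrete or no innovations, large
Gaussian measurement errors do not force logarithmic rates. Detecting a causal effect of size
$\varepsilon$ takes $\sigma^{\Theta(\log(1/\varepsilon))}$ observations, whether or not the error
level is known. Moment correction remains the right tool, provided that it is applied over long
windows.

Several questions remain open. The constants in the two exponents of Theorem \ref{T3}(a) do not
match. We have not determined the sample size when $\tau$ lies between $\varepsilon$ and
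$\varepsilon^{1/4}$. The tuning of the estimators depends on $A$, and we give no bound on the time
needed to compute them. Systems that are not uniformly hyperbolic, such as the logistic map, are
not covered.

\appendix
\section{\protect\centering PROOF OF THEOREMS}

\subsection{Proof of Theorem \ref{T1}}\label{A1}

We use three propositions. The first shows that two approximate trajectories that stay close for a
long time nearly coincide at the centre. The second turns this into polynomial approximation. The
third shows that the moments in $\mathcal M$ determine $P$ approximately among all stationary laws.

Fix $P\in\cP(A,\tau)$ and put $\cK=[-6,6]^p$. The larger cube is needed only for Theorem \ref{T2}.
For a sequence $x=(x_t)_{t\in\mathbb Z}$ in $\cK$, write $s_t=(x_t,x_{t+1})$.

We first define a smooth function that measures departure from the dynamics. Let
$\delta\in(0,1)$ be a small constant, fixed in the proof of Proposition \ref{P1}. Let $\cS$ be the
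set of points $(y,y')$ in the support of $(z_0,z_1)$ with $\dist(y'-F(y),\cV)\le\delta$. Choose a
smooth function $\omega:\R^{2p}\to[0,1]$ with $\|\omega\|_{C^2}\le C$ that equals one on $\cS$ and
vanishes outside the $\delta$-neighbourhood of $\cS$. For small $\delta$, the point $v(y,y')$ of
$\cV$ nearest to $y'-F(y)$ is unique and locally constant on that neighbourhood. Define
\[
\phi(y,y')=\Big(1-\omega(y,y'),\ \ \omega(y,y')\{y'-F(y)-v(y,y')\}\Big)\in\R^{p+1}.
\]
Then $\|\phi\|_{C^2}\le C$, and
\begin{equation}\label{phi1}
|\phi(y,y')|\le\tfrac12\ \Longrightarrow\ \dist((y,y'),\cS)\le\delta
\ \mbox{ and }\ \dist(y'-F(y),\cV)\le2|\phi(y,y')| .
\end{equation}
For a stationary law $P'$, let $\|\cdot\|_{P'}$ be the $L^2(P')$ norm, and abbreviate
$\|\phi(s_0)\|_{P'}$ to $\|\phi\|_{P'}$. On $\cS$ we have $|\phi|=\dist(y'-F(y),\cV)$. By (C3), the
complement of $\cS$ has probability at most $\tau^2/\delta^2$. Hence
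\begin{equation}\label{phi2}
\|\phi\|_P\le C\tau .
\end{equation}
For $\theta\in(0,1)$, put $N_L(x)=\max_{|t|\le L}\theta^{|t|}|\phi(s_t)|$ and
$N(x)=\sup_LN_L(x)$.

\begin{proposition}\label{P1}
There are $\delta,\theta\in(0,1)$ and $C$, depending only on $A$ and $p$, with the following
property. If two sequences $x,x'$ in $\cK$ satisfy $|s_t-s'_t|\le\delta$ for $|t|\le L$, then
\[
|s_0-s_0'|\le C\{\theta^L+N_L(x)+N_L(x')\}.
\]
\end{proposition}

\noindent{\bf Proof:} Choose $\theta$ with $A(\theta^{-4}-1)\le1/4$, and put
$\nu=N_L(x)+N_L(x')$. Let $l$ be the largest integer in $[1,L]$ with $\theta^l\ge2\nu$. If there is
none, then $L=0$ or $\nu>\theta/2$, and the claim is trivial. Otherwise
$\theta^l\le\theta^L+2\nu/\theta$, and
\[
|\phi(s_t)|+|\phi(s_t')|\le\nu\theta^{-|t|}\le\tfrac12\qquad\mbox{for }|t|\le l .
\]
For these $t$, both $s_t$ and $s'_t$ are within $\delta$ of $\cS$, by (\ref{phi1}). They are also
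within $\delta$ of each other. If $\delta$ is small, it follows from (C1)--(C3) that
$v(s_t)=v(s'_t)$ and that
\[
DF(x_t)^\top Q(x_{t+1})DF(x_t)-Q(x_t)\succeq\tfrac34I_p .
\]
Put $d_t=x'_t-x_t$. Taylor's formula and (\ref{phi1}) give
\[
d_{t+1}=DF(x_t)d_t+r_t,\qquad |r_t|\le C\delta|d_t|+2\nu\theta^{-|t|},
\]
where $C$ does not depend on $\delta$. For small $\delta$, the quantity $V_t=d_t^\top Q(x_t)d_t$
therefore satisfies
\[
V_{t+1}-V_t\ge\tfrac12|d_t|^2-C\nu^2\theta^{-2|t|},\qquad |t|\le l .
\]
Multiply by $\theta^{4|t|}$ and sum over $|t|\le l$. Since $|V_t|\le A|d_t|^2$, summation by parts
bounds the left side by
\[
2A\theta^{4l}+A(\theta^{-4}-1)\sum_{|t|\le l}\theta^{4|t|}|d_t|^2 .
\]
By the choice of $\theta$, we obtain
$\frac14\sum_{|t|\le l}\theta^{4|t|}|d_t|^2\le C(\theta^{4l}+\nu^2)$. The terms $t=0$ and $t=1$ give
the claim. \qed

\begin{proposition}\label{P2}
For every $\eta>0$ there are $k$, $C$ and $\rho<1$, depending only on $\eta$, $A$ and $p$, with the
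following property. Let $\|f\|_{C^2}\le1$ and $L\ge1$. There is a polynomial $g$ in
$x_{-L},\ldots,x_L$, of degree at most $k$ in each scalar variable and bounded by $C$ on
$\cK^{2L+1}$, such that
\[
\|f(s_0)-g\|_{P'}\le\eta\|\phi\|_{P'}+C\rho^L
\]
for every stationary law $P'$ of a process in $\cK$.
\end{proposition}

\noindent{\bf Proof:} We expand $f(s_0)$ in products of smooth cut-off functions and replace these
by polynomials, one time point after another. Each replacement leaves a small remainder, which is
expanded in turn. A weighted norm shows that this process converges.

\medskip\noindent\emph{Step 1: an expansion along trajectories.}
Fix a finite smooth nonnegative partition of unity $(\chi_a)$ on $\cK^2$ whose supports have
diameter at most $\delta$. A \emph{word of radius $l$} is a sequence of indices
$a=(a_{-l},\ldots,a_l)$. Write $|a|=l$ and $\chi_a(x)=\prod_{|t|\le l}\chi_{a_t}(s_t)$. For $l\ge1$,
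let $a^-$ be the word with its two end letters removed.

Call $a$ \emph{good} if some sequence $x$ in $\cK$ has $s_t\in\mathrm{supp}\,\chi_{a_t}$ for
$|t|\le l$ and $N_l(x)\le\theta^l$. If $a$ is good, so is $a^-$. For each good word, choose one such
sequence and let $c_a\in\cK^2$ be its value of $s_0$. For a word that is not good, put
$c_a=c_{a^-}$ if $l\ge1$, and choose $c_a\in\cK^2$ arbitrarily if $l=0$. Proposition \ref{P1}, applied
at radius $l-1$, gives
\begin{equation}\label{incr}
|c_a-c_{a^-}|\le C\theta^{|a|}.
\end{equation}
We also have
\begin{equation}\label{close}
\chi_a(x)>0\ \Longrightarrow\ |s_0-c_a|\le C\{\theta^{|a|}+N(x)\}.
\end{equation}
To see this, let $l'$ be the radius of the largest good central subword of $a$. If there is no such
subword, then $N(x)>1$ and (\ref{close}) is trivial. Otherwise Proposition \ref{P1} gives
$|s_0-c_a|\le C\{\theta^{l'}+N(x)\}$. If $l'<|a|$, the next central subword is not good, so
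$N(x)>\theta^{l'+1}$. This proves (\ref{close}).

For a Lipschitz function $r$ on $\cK^2$, define
\[
r_0(x)=\sum_{|a|=0}r(c_a)\chi_a(x),\qquad
r_l(x)=\sum_{|a|=l}\{r(c_a)-r(c_{a^-})\}\chi_a(x)\quad(l\ge1).
\]
The sum telescopes: $r_0+\cdots+r_l=\sum_{|a|=l}r(c_a)\chi_a$. By (\ref{incr}) the series converges
uniformly, and (\ref{close}) gives
\begin{equation}\label{expand}
\Big|r(s_0)-\sum_{l\ge0}r_l(x)\Big|\le C\,\mathrm{Lip}(r)\,N(x).
\end{equation}

\medskip\noindent\emph{Step 2: a norm.}
We now treat the $s_t\in\cK^2$ as separate variables. The identities between functions below are
used only when the $s_t$ come from a sequence $x$. Let $I$ be a finite interval of integers, and let
$0<\kappa\le1$. For a function $H$ of $(s_t)_{t\in I}$, put
\[
\|H\|_\kappa=\sum_\alpha\frac{\kappa^{|\alpha|}}{\alpha!}\|\partial^\alpha H\|_\infty .
\]The sum is over multi-indices $\alpha=(\alpha_t)_{t\in I}$ with $|\alpha_t|\le2$ for each $t$. For
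all our functions, these derivatives exist and are continuous. Since $\sum_a\chi_a=1$, there is a
constant $C_0$, independent of $\kappa$, with
\[
\sum_{|\beta|\le2}\frac{\kappa^{|\beta|}}{\beta!}\ \sup_s\sum_{|a|=0}|\partial^\beta\chi_a(s)|
\le1+C_0\kappa .
\]
Suppose that $\|\partial^\alpha H_a\|_\infty\le M_\alpha$ for all words $a$ of radius $l$. Leibniz's
rule and the product form of $\chi_a$ give
\begin{equation}\label{leibniz}
\Big\|\sum_{|a|=l}H_a\chi_a\Big\|_\kappa
\le(1+C_0\kappa)^{2l+1}\sum_\alpha\frac{\kappa^{|\alpha|}}{\alpha!}M_\alpha .
\end{equation}
The same holds when the words are centred at any time $t$. Fix $\kappa>0$ and $\lambda>1$ such that
\begin{equation}\label{sub}
\theta(1+C_0\kappa)^2\lambda^4<1 .
\end{equation}

\medskip\noindent\emph{Step 3: making one time point polynomial.}
Let $\mathcal B$ be the Bernstein operator on the cube $\cK^2$, of degree $b$ in each coordinate. A
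derivative of $\mathcal Bh$ is a binomial average of difference quotients of $h$, multiplied by a
factor that is at most one. The binomial points lie at mean distance $O(b^{-1/2})$ from the
argument. Therefore
\begin{equation}\label{bern}
\begin{aligned}
\|\partial^\beta\mathcal Bh\|_\infty&\le\|\partial^\beta h\|_\infty &&(|\beta|\le2),\\
\|\partial^\beta(h-\mathcal Bh)\|_\infty&\le Cb^{-1/2}\|h\|_{C^2} &&(|\beta|\le1).
\end{aligned}
\end{equation}
The constants in the rest of this proof do not depend on $b$.

A \emph{term} is a triple $(H,I,D)$. Here $I$ is a finite interval containing $0$, $D$ is a subset of
$I$, and $H$ is a function of $(s_t)_{t\in I}$. For $t\in I\setminus D$, the function $H$ is required
to be a polynomial of degree at most $b$ in each coordinate of $s_t$. The term is \emph{finished} if
$D$ is empty. Its \emph{weight} is
\[
w=\|H\|_\kappa\,\lambda^{|I|+|D|}.
\]

Given an unfinished term, let $t=\min D$. Write $H=\mathcal B_tH+R$, where $\mathcal B_t$ acts on
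$s_t$. By (\ref{bern}), $(\mathcal B_tH,I,D\setminus\{t\})$ is a term of weight at most $w/\lambda$.

Next regard $R$ as a function of $s_t$, with the other variables held fixed, and apply Step 1
centred at $t$. This gives
\[
R=\sum_{l\ge0}R_l+\mathrm{err},\qquad R_l=\sum_{|a|=l}H_a\,\chi_a(S^tx),
\]
where $S$ is the shift. For $l\ge1$, $H_a$ is the difference between the values of $R$ at $s_t=c_a$
and at $s_t=c_{a^-}$. For $l=0$, it is the value of $R$ at $s_t=c_a$. In particular $H_a$ does not
depend on $s_t$. Derivatives in the other variables commute with $\mathcal B_t$. So for
$\alpha_t=0$, (\ref{incr}) and (\ref{bern}) give
\[
\|\partial^\alpha H_a\|_\infty\le Cb^{-1/2}\theta^l
\sum_{|\beta|\le2}\|\partial_{s_t}^\beta\partial^\alpha H\|_\infty .
\]
Now use (\ref{leibniz}) and (\ref{expand}), absorbing the fixed factor $\kappa^{-2}$ into $C$:
\begin{equation}\label{Rl}
\|R_l\|_\kappa\le Cb^{-1/2}\theta^l(1+C_0\kappa)^{2l}\|H\|_\kappa,\qquad
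|\mathrm{err}|\le Cb^{-1/2}\,w\,N(S^tx).
\end{equation}

Let $J_l=\{t-l,\ldots,t+l\}$. Then $(R_l,I\cup J_l,D\cup J_l)$ is a term, because polynomial
dependence on a variable outside $J_l$ is preserved. Each of $I$ and $D$ has grown by at most $2l$
points. By (\ref{sub}) and (\ref{Rl}), the total weight of all the new terms, including
$\mathcal B_tH$, is at most
\[
(\lambda^{-1}+Cb^{-1/2})\,w\le\lambda^{-1/2}w ,
\]
provided that $b$ is large enough.

\medskip\noindent\emph{Step 4: iteration.}
Start with the term $(f(s_0),\{0\},\{0\})$, whose weight is at most $C$. In each round, apply Step 3
once to every unfinished term and set the finished terms aside. The terms produced in round $m$ have
total weight at most $C\lambda^{-m/2}$. All sums therefore converge absolutely and uniformly, and the
sum of the unfinished terms tends to zero. In the limit,
\[
f(s_0)=\sum_\nu H_\nu+\mathrm{Err},\qquad\sum_\nu\|H_\nu\|_\infty\lambda^{|I_\nu|}\le C ,
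\]
where the $H_\nu$ are the finished terms and $\mathrm{Err}$ is the sum of all the errors.

Under a stationary law $P'$,
\[
\|N(S^tx)\|_{P'}\le\sum_{u\in\mathbb Z}\theta^{|u|}\|\phi\|_{P'}\le C\|\phi\|_{P'} .
\]
The weights of all the terms ever produced sum to at most $C$. Hence (\ref{Rl}) gives
$\|\mathrm{Err}\|_{P'}\le Cb^{-1/2}\|\phi\|_{P'}$, which is at most $\eta\|\phi\|_{P'}$ for large $b$.

Let $g$ be the sum of the $H_\nu$ with $|I_\nu|\le L$. The omitted terms sum to at most
$C\lambda^{-L}$ in supremum norm. After substituting $s_t=(x_t,x_{t+1})$, each retained term is a
polynomial in $x_{-L},\ldots,x_L$ of degree at most $2b$ in each variable. These polynomials form a
finite-dimensional space, so $g$ belongs to it, and $|g|\le C$. Take $k=2b$ and $\rho=1/\lambda$.
\qed

\begin{proposition}\label{P3}
For every sufficiently large $k$ there are $C$ and $\rho<1$, depending only on $k$, $A$ and $p$, with
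the following property. Let $P'$ be any stationary law of a process in $\cK$, and let
$\zeta=\max_{\alpha\in\mathcal M}|m_\alpha(P)-m_\alpha(P')|$. Then
\[
\|\phi\|_{P'}+d(P,P')\le C(\tau+\rho^L)+C^L\sqrt\zeta .
\]
\end{proposition}

\noindent{\bf Proof:} The left side is bounded by a constant, so we may assume $\zeta\le1$. Let $u$ be
a polynomial in $x_{-L},\ldots,x_L$, of degree at most $2k$ in each variable and bounded by $C$ on the
cube. Lagrange interpolation in each of its $p(2L+1)$ variables shows that the absolute values of its
coefficients sum to at most $C^L$. Thus
\begin{equation}\label{coef}
|\E_Pu-\E_{P'}u|\le C^L\zeta .
\end{equation}

Apply Proposition \ref{P2} to each component of $\phi$, with $\eta$ small. We obtain a vector $\Gamma$
of polynomials, bounded by $C$ on the cube, such that
\[
\|\phi(s_0)-\Gamma\|\le\tfrac12\|\phi\|+C\rho^L
\]
in the norms of both $P$ and $P'$. Under $P$, this and (\ref{phi2}) give
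$\|\Gamma\|_P\le C(\tau+\rho^L)$. By (\ref{coef}) with $u=|\Gamma|^2$, we have
$\|\Gamma\|_{P'}\le\|\Gamma\|_P+C^L\sqrt\zeta$. Under $P'$, we have
$\frac12\|\phi\|_{P'}\le\|\Gamma\|_{P'}+C\rho^L$. Together these prove the bound on $\|\phi\|_{P'}$.

Now let $\|f\|_{C^2}\le1$. Proposition \ref{P2} and (\ref{coef}) give
\[
|\E_Pf-\E_{P'}f|\le\eta(\|\phi\|_P+\|\phi\|_{P'})+C\rho^L+C^L\zeta ,
\]
which proves the bound on $d(P,P')$. \qed

\medskip
We can now prove the theorem. Fix $k$ as in Proposition \ref{P3}. If $c_1\log n<\log\sigma$, then
$n^{-c/\log\sigma}\ge e^{-c/c_1}$, and (\ref{rate}) holds with a large $C$. Otherwise
$\sigma^L\le n^{c_1}$, and $n\ge4L$ if $c_1$ is small.

Given the latent process, each summand of $\widehat m_\alpha$ has mean
$\prod_sz_{t+s}^{\alpha_s}$ and second moment at most $(C\sigma)^{4kp(2L+1)}$. Summands more than $2L$
steps apart are conditionally independent. Condition (C4) bounds the variance of the average of the
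conditional means by $C^L/n$. Since $\sigma\ge2$, it follows that
$\mathrm{Var}(\widehat m_\alpha)\le\sigma^{CL}/n$. There are $(2k+1)^{p(2L+1)}$ exponents in
$\mathcal M$, so
\begin{equation}\label{mom}
\E\max_{\alpha\in\mathcal M}|\widehat m_\alpha-m_\alpha(P)|\le\sigma^{CL}n^{-1/2}.
\end{equation}

The law $P$ is a candidate in (\ref{est}). Hence, for $P'=\widehat P$, the quantity $\zeta$ is at most
twice the maximum in (\ref{mom}). Proposition \ref{P3} and Jensen's inequality give
\[
\E\,d(\widehat P,P)\le C(\tau+\rho^L)+\sigma^{CL}n^{-1/4}.
\]
For small $c_1$, the last term is at most $n^{-1/8}$. Also
$\rho^L\le\rho^{-1}n^{-c_1\log(1/\rho)/\log\sigma}$. With (\ref{Gd}), this proves (\ref{rate}). \qed

\subsection{Proof of Theorem \ref{T2}}\label{A2}

As before, we may assume $\sigma^L\le n^{c_1}$. The conditional mean of an uncorrected monomial is a
polynomial in the latent states, whose coefficients have absolute sum at most $\sigma^{CL}$. The
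argument for (\ref{mom}) therefore applies to the uncorrected moments. By Markov's inequality, the
true pair $(P,v)$ is feasible outside an event of probability at most $\sigma^{CL}n^{-1/4}$. We work
outside that event. Then $\Delta=\widetilde v-v\ge0$.

Let $z'$ have law $\widetilde P$, and let $(g_t)$ be independent standard normal vectors, independent
of $z'$. The observed moments implied by $(P,v)$ and by $(\widetilde P,\widetilde v)$ differ by at most
$2n^{-1/4}$. Apply the Hermite correction for the true variance $v$ to both. This shows that the
moments in $\mathcal M$ of the process $z'_t+\sqrt\Delta\,g_t$ differ from those of $P$ by at most
\[
\zeta=\sigma^{CL}n^{-1/4},
\]
which is at most one if $c_1$ is small.

We next replace the Gaussian perturbation by a bounded one. The $2k$-th moment of one coordinate of
$z'_t+\sqrt\Delta\,g_t$ is at least $\Delta^k(2k-1)!!\ge(\Delta k/e)^k$, and it is at most
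$1+\zeta\le2$. Thus $\Delta\le2e/k$.

Let $\xi$ have the Gauss--Hermite distribution with $k+1$ atoms, which matches the standard normal
moments up to order $2k+1$. Its atoms are the eigenvalues of the tridiagonal matrix with zero diagonal
and off-diagonal entries $\sqrt1,\ldots,\sqrt k$. So $|\xi|\le2\sqrt k$, and
$\sqrt\Delta\,|\xi|\le2\sqrt{2e}<5$. Replace every coordinate of every $g_t$ by an independent copy of
$\xi$. The resulting process $z''$ is stationary, takes values in $\cK$, and has the same moments in
$\mathcal M$. Let $P''$ be its law. Proposition \ref{P3} gives
\begin{equation}\label{Ppp}
\|\phi\|_{P''}+d(P,P'')\le C(\tau+\rho^L)+C^L\sqrt\zeta .
\end{equation}

It remains to bound $\Delta$. The possible values of $z''_1-F(z''_0)$ lie in a fixed bounded set. At
most $M=M(A,p)$ points of $\cV$ lie within distance one of that set. As $k\to\infty$, the law of $\xi$
converges weakly to the normal law, so its largest atom has mass tending to zero. Fix $k$ so large
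that every atom has mass at most $1/(2M)$.

Condition on everything except the copy of $\xi$ in the first coordinate of $z''_1$. If $\Delta>0$,
then $z''_1-F(z''_0)$ takes $k+1$ values that are at least $3c\sqrt\Delta$ apart, where $c$ is chosen
so that $c\sqrt\Delta\le1$. At most $M$ of these values lie within $c\sqrt\Delta$ of $\cV$. With
probability at least $1/2$, therefore, $\dist(z''_1-F(z''_0),\cV)\ge c\sqrt\Delta$. On this event,
(\ref{phi1}) gives $|\phi(z''_0,z''_1)|\ge c\sqrt\Delta/2$. It follows that
\[
d(P'',\widetilde P)\le C\sqrt\Delta\le C\|\phi\|_{P''}.
\]
Combine this with (\ref{Ppp}), and use $d\le2$ on the exceptional event. We obtain
\[
\E\,d(\widetilde P,P)\le C(\tau+\rho^L)+\sigma^{CL}n^{-1/8}.
\]
The proof ends as for Theorem \ref{T1}. \qed

\subsection{Proof of Theorem \ref{T3}}\label{A3}

\emph{Upper bound.} Reject $H_0$ when $G(\widetilde P)>\varepsilon/2$. By Theorem \ref{T2} and
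Markov's inequality, each error probability is at most
$2C(\tau+n^{-c/\log\sigma})/\varepsilon$. This is at most $1/8$ when $\tau/\varepsilon$ is below a
small constant and $n\ge\sigma^{C'\log(1/\varepsilon)}$ with $C'$ large.

\medskip\noindent\emph{The form of the lower bounds.}
Write $z_t=(y_t,x_t,w_t)$, where $y$ is series $i$ and $x$ is series $j$. Any further coordinates are
zero. Let the $x_t$ be independent and uniform on $\{0,1\}$. Let $(w_t)$ be an independent process in
$[0,1]$, and let $\varphi$ be a smooth function with $\varphi(w_t)\in\{0,\pm1\}$. Both are specified
below. Define
\[
\begin{aligned}
P_0:&\quad y_t=\tfrac12+a\,\varphi(w_{t-1}),\\
P_1:&\quad y_t=\tfrac12+a\,\varphi(w_{t-1})\cos(\pi x_{t-1}),
\end{aligned}
\qquad a=\frac1{100\,\|\varphi\|_{C^2}} .
\]
The process $(w_t)$ will be an autoregression with coefficient $1/5$ or $0$ and independent
innovations. Both models then have $\|DF\|\le1/2$ on the cube. By Section 4, they satisfy (C1), (C2)
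and (C4) for large $A$.

In each model, $y_1$ is a function of $z_0$ that belongs to $\mathcal H$. Under $P_0$ this function
belongs to $\mathcal H_j$, so $G(P_0)=0$. Under $P_1$, the variable $\cos(\pi x_0)$ is a fair sign
independent of $(y_0,w_0)$. Hence
\begin{equation}\label{G1}
G(P_1)=a^2\,\E\varphi(w_0)^2 .
\end{equation}

In each construction we specify side information $\mathcal O$, built from $(w_t)$ and independent
noise, with three properties.
\begin{itemize}
\item[(i)] The noisy observations of $w$ can be realized as a function of $\mathcal O$ and further
independent noise.
\item[(ii)] $\mathcal O$ determines which of the $\varphi(w_t)$ are nonzero, and these are
conditionally independent given $\mathcal O$.
\item[(iii)] $\E\,|\E\{\varphi(w_t)\mid\mathcal O\}|\le\beta$.
\end{itemize}
Give the statistician $\mathcal O$, all the $x_t$, and $y_1,\ldots,y_n$. The actual data can be
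generated from these in the same way under both hypotheses. Now replace each nonzero
$\varphi(w_{t-1})$ in the definition of $y_t$ by an independent fair sign. By (ii) and (iii), this
changes either law by at most $n\beta/2$ in total variation. After the replacement the two laws
coincide, because multiplying a fair sign by $\cos(\pi x_{t-1})$ leaves it fair. Thus the error
probabilities of any test sum to at least
\begin{equation}\label{tv}
1-n\beta .
\end{equation}

\medskip\noindent\emph{Discrete innovations.}
Let $w_t=(w_{t-1}+2b_t)/5$, with the $b_t$ independent and uniform on $\{0,1,2\}$. Then (C3) holds with
$\tau=0$, and $w_t=\frac25\sum_{u\ge0}5^{-u}b_{t-u}$. For an integer $l\ge1$, put
\[
\varphi(w_t)=(-1)^{b_t+\cdots+b_{t-l+1}}
\quad\mbox{if }b_{t-l}=2\mbox{ and }b_{t-l+1},\ldots,b_t\in\{0,1\},
\]
and put $\varphi(w_t)=0$ otherwise. Different values of $(b_{t-l},\ldots,b_t)$ place $w_t$ in intervals
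that are at least $5^{-l-1}$ apart. So $\varphi$ extends to a smooth function with
$\|\varphi\|_{C^2}\le C\,25^l$. Since $\E\varphi(w_0)^2=\frac13(\frac23)^l$, equation (\ref{G1}) gives
$G(P_1)\ge c\,1000^{-l}$.

Let $\mathcal O$ consist of the set $\{t:b_t=2\}$ and the variables $b_t+2\sigma g_t$,
$t\in\mathbb Z$, where the $g_t$ are independent standard normal. The filter that maps $b$ to $w$ has
operator norm $1/2$. Applied to $b+2\sigma g$, it produces $w$ plus Gaussian noise with covariance at
most $\sigma^2I$. Adding independent Gaussian noise gives (i).

The nonzero values of $\varphi$ are parities of disjoint blocks of $l$ digits, since each block follows
a $2$ and contains no $2$. The digits are conditionally independent given $\mathcal O$, which gives
(ii). For a digit in $\{0,1\}$, the expected absolute value of the conditional mean of $(-1)^{b_t}$
equals the total variation distance between $\mathcal N(0,4\sigma^2)$ and $\mathcal N(1,4\sigma^2)$.
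This is at most $1/(4\sigma)$. By independence, (iii) holds with $\beta=(4\sigma)^{-l}$.

Take the largest $l$ with $c\,1000^{-l}\ge\varepsilon$. For small $\varepsilon_0$ we have
$l\ge\max\{1,c\log(1/\varepsilon)\}$. By (\ref{tv}), $n^*>\sigma^l$. This proves the lower bound in (a),
for every $\tau\ge0$.

\medskip\noindent\emph{Continuous innovations.}
Let $\tau>0$, let $K\ge1$ be an integer, and put $h=\tau/(K+1)$. Let $w_t=h(J_t+U_t)$, where
$J_t\sim\mathrm{Binomial}(K,1/2)$ and $U_t\sim\mathrm{Uniform}[0,1/2]$, all independent. Since
$0\le w_t\le\tau$, condition (C3) holds with $\cV=\{0\}\times\{0,1\}\times\{0\}$. Choose $\varphi$ with
$\varphi(w_t)=(-1)^{J_t}$ and $\|\varphi\|_{C^2}\le Ch^{-2}$. Then $G(P_1)\ge ch^4$.

Let $\mathcal O$ consist of all the $U_t$ and all the $hJ_t+\sigma g_t$. Properties (i) and (ii) are
immediate. Let $\psi$ be the $\mathcal N(0,\sigma^2)$ density. The expectation in (iii) equals
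\[
\Big\|2^{-K}\sum_{u=0}^K(-1)^u\binom Ku\psi(\cdot-hu)\Big\|_1
\le\Big(\frac h2\Big)^K\|\psi^{(K)}\|_1
\le\Big(\frac h{2\sigma}\Big)^K\sqrt{K!}\le(2\sigma)^{-K}.
\]
The first inequality writes a finite difference as an integral of the derivative. The second uses the
$L^2$ norm of the $K$-th Hermite polynomial, and the third uses $h\sqrt K\le1$.

By (\ref{tv}), $n^*>\sigma^K$ whenever $c\{\tau/(K+1)\}^4\ge\varepsilon$. If
$\tau\varepsilon^{-1/4}$ exceeds a large constant, we can take $K\ge c\tau\varepsilon^{-1/4}$.
Otherwise the bound for discrete innovations already implies (b). The larger of the two exponents is at
least half their sum, which completes the proof. \qed

\end{document}
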